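# A Logarithmic Amortized Lower Bound for Deterministic Concurrent Set Union from CAS

Claude

*Autonomous unpublished manuscript*

*सूत्रे मणिगणा इव* ("like clusters of gems on a thread") [11]

### Abstract

We study the total work of linearizable concurrent set union with the operations unite and same-set. We prove that every deterministic obstruction-free implementation from read, write and compare-and-swap (CAS) needs $\Omega(m\log(np/m+1))$ work, in the worst case, for $m$ operations on $n$ elements by $p$ processes, where $2\le p\le n\le m$. The bound allows unbounded memory, unbounded words, and CAS on any constant number of words at once. It was previously known only for symmetric algorithms; for general algorithms the known cost of concurrency was $\Omega(m\log\log(np/m+1))$. It follows that the double-word CAS algorithm of Jayanti and Tarjan is optimal among deterministic algorithms from these primitives, except possibly where its inverse-Ackermann term dominates. The proof introduces a graph version of the wake-up problem, and an adversary that takes back steps to keep any vertex from becoming widely known.

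## 1 Introduction

A **set union** object maintains a partition of $n$ elements, initially into singletons. The operation unite$(a,b)$ merges the sets containing $a$ and $b$, and same-set$(a,b)$ reports whether these sets coincide [2, 8]. A single process can perform these operations in almost constant amortized time. We ask how much more they must cost when $p$ asynchronous processes share the object.

Anderson and Woll [2] began the study of wait-free set union. Jayanti and Tarjan [8, 9] obtained total work

$$O\Big(m\Big(\log\big(\tfrac{np}{m}+1\big)+\alpha\big(n,\tfrac{m}{np}\big)\Big)\Big),$$

where $\alpha$ is an inverse of Ackermann's function. They achieve this deterministically with double-word CAS, and in expectation with ordinary CAS. They proved the logarithmic term necessary for a class of *symmetric* algorithms, and expressed the belief that their bound is tight for the problem [9].

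Lower bounds for general algorithms come from the **wake-up** problem of P. Jayanti [5], which shows that some single operation is slow. S. Jayanti's generalized wake-up problem [7, 10] bounds total work, and gives logarithmic amortized bounds for counters, queues and stacks. For set union, Jayanti, Tarjan and Boix-Adserà [10] derived from it a bound of $\Omega(m\log\log(np/m+1))$, which also holds for randomized algorithms. Narrowing the gap between the two bounds is posed as an open problem in [7].

In this paper we prove the logarithmic term for all deterministic algorithms built from read, write and CAS on a constant number of words (Theorem 4.1). The theorem also covers objects with find in place of same-set, under either of two common conventions. For randomized algorithms it applies only against an adversary that knows the coin tosses in advance.

The difficulty is the following. Suppose the processes unite the edges of a graph and then ask whether two vertices are connected. The wake-up argument makes the query slow if every path between the two vertices is long. If the graph is a path, an algorithm can delay a few unites cheaply, and then no long path is complete. If the graph is well connected, delaying a few unites does not help, but paths are short.

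We use both kinds of graph. We begin with the complete graph, and build an execution in which two typical processes have heard of disjoint sets of vertices, apart from a small set that we cut out of the graph. If most unites stay unfinished, the work is already large. Otherwise we find a long path of finished unites in which only neighbors have heard of a common vertex. We erase every event that these unites did not depend on. The remaining graph has no shortcuts, so a crowd of queries about the two ends of the path is slow.

The main step is to keep the processes' knowledge disjoint. When many processes are about to read a value on which few events depend, we undo the step that stored it. When many processes contend for one cell, we pick the winner at random, and if its audience is too large we cut out the vertices that it knows.

Several ingredients are borrowed. Bounding the growth of knowledge round by round is from [5], and Attiya and Hendler [3] studied such information flow for multi-word CAS. Hiding writes by overwriting them goes back to Burns and Lynch [4]. Erasing unobserved processes is standard in lower bounds for mutual exclusion [1]. Repeating a small hard instance on disjoint groups of elements follows [9, 10].

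## 2 Machine Model and Preliminaries

There are $p$ asynchronous deterministic processes with distinct identifiers. They share any number of **cells**, which hold values of any size. Fix a constant $d\ge1$. A **step** is a read, a write, or a **$d$-CAS**. A $d$-CAS names at most $d$ cells, with an expected and a new value for each. If all the cells hold their expected values, it stores the new values and returns true. Otherwise it changes nothing and returns false. Ordinary CAS is the case $d=1$, and DCAS is the case $d=2$.

An **event** is a step or the invocation of an operation, and an operation returns as part of its last event. An adversary chooses the operations and the order of events. The resulting finite sequence is an **execution**, and its **work** is its number of steps. A process is **active** if its operation has been invoked and has not returned.

An implementation is **linearizable** if every operation appears to take effect at one instant between its invocation and its return; pending operations may or may not take effect. It is **obstruction-free** if an operation that runs alone from any reachable configuration returns. Lock-free and wait-free implementations are obstruction-free. Logarithms are to base 2, and hidden constants may depend on $d$.

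In this section and the next, each process invokes at most one operation. We will delete events from executions, and the following definition records which deletions are safe.

**Definition 2.1** (Trace). A **trace** is an execution together with a reflexive and transitive relation "depends on" among its events and, for each cell, a set of steps called the **versions** of that cell. A set of events is **closed** if it contains every event on which one of its members depends. We require two properties.

1. **Order:** An event depends on all earlier events of its process. A version of a cell depends on all earlier versions of that cell. An invocation depends only on itself.
2. **Replay:** Every closed set, in the inherited order, is an execution in which each step gets the same response as in the trace. At the end of this execution, each cell holds the value stored by its last version in the set, or its initial value if there is none.

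The **cone** of an event is the set of events on which it depends. The **width** of a trace is the largest number of invocations in a cone.

Cones and unions of cones are closed, and a closed subset of a trace is a trace. In particular, we may delete any events, provided we also delete everything that depends on them. We may also append invocations.

The **outlook** of an active process is the union of the cones of its last event and of the last versions of the cells that its next step accesses. In a trace of width $w$, an outlook contains at most $(d+1)w$ invocations. Put

$$\varepsilon=\frac1{4d^2},\qquad \gamma=\frac1{48d^2},\qquad D=2(d+1).$$

**Lemma 2.2** (One round). *Let $S$ be a set of active processes in a trace $E$. There are disjoint groups $G\subseteq S$, each with a nonempty set of at least $|G|/(2d)$ members called candidates, with the following property. Let each group independently, with probability $\varepsilon$, nominate a uniformly random candidate. For every outcome, $E$ can be extended to a trace by one step of each member of some of the groups that have a nominee, so that:*

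1. *the cones of old events do not change;*
2. *every invocation in the cone of the new step of $A\in G$ lies in the outlook, in $E$, of $A$ or of the nominee of $G$;*
3. *the expected number of new steps is at least $\gamma|S|$.*

*In particular, the width grows by a factor of at most $D$.*

*Proof.* Divide $S$ into three classes according to what each next step would do at the end of $E$: change no cell, change a cell by a write, or change a cell by a $d$-CAS. Let $S'$ be a largest class.

If $S'$ is the first class, make each member a group by itself, and let every nominee take its step. The step depends on the nominee's outlook. All the claims follow, since $\varepsilon/3\ge\gamma$.

Otherwise, let $r(c)$ be the number of members of $S'$ that access cell $c$. Visit the cells with $r(c)>0$ in non-increasing order of $r(c)$. Call a member of $S'$ *free* until it is grouped or discarded. At cell $c$ do the following.

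- If at least $r(c)/(2d)$ free members would change $c$, form a group $G_c$ from all free members that access $c$. Its candidates are those that would change $c$.
- Otherwise, discard the free members that would change $c$.

Every member is eventually grouped or discarded, and at most $\sum_c r(c)/(2d)\le|S'|/2$ are discarded. Since $|G_c|\le r(c)$, each group has enough candidates.

A nominee **wins** if no nominee of another group would change a cell that it accesses. Fix a cell $c$. A grouped process that would change $c$ was grouped no later than the visit to $c$, so its group has at least $r(c)/(2d)$ candidates. It is therefore nominated with probability at most $2d\varepsilon/r(c)$, and there are at most $r(c)$ such processes. As the groups are independent, a candidate that is nominated wins with probability at least $1-2d^2\varepsilon=1/2$.

Run the groups that have a winner, one group after another. The expected number of steps is at least $(|S|/6)(\varepsilon/2)=\gamma|S|$. Within $G_c$, order the steps as follows.

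- If they are writes, the winner goes last and overwrites the others.
- If they are $d$-CAS steps, the winner goes first. It changes $c$, so the others, which expect the old value of $c$, fail.

The winner's step depends on the winner's outlook, and is a version of each cell that it changes relative to the end of $E$. Every other step of the group depends on the previous event of its process and on the winner's step. Take the reflexive and transitive closure. Claims 1 and 2 and the Order property are immediate.

For Replay, consider a closed set of the extended trace. If it contains a step of a group, then it contains the winner's step, and hence the last versions in $E$ of the winner's cells. No other group changes these cells, so the winner's group finds them as they were at the end of $E$. The winner therefore gets the same response and stores the same values. Any other steps of the group that are present again fail or are overwritten. ∎

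## 3 The Connectivity Wake-Up Problem

In the wake-up problem, a process must learn that all the others have woken. In our version the processes carry edges, and a process must learn that the edges of some path have woken.

**Definition 3.1** (Connectivity wake-up). Fix a set of $k$ vertices. Each participating process invokes either link$(a,b)$, which returns nothing, or probe$(u,v)$, which returns a Boolean. All probes in an execution have the same arguments. We identify a link with its invocation, and regard it as an undirected edge. An algorithm solves the problem if it has three properties.

1. **Termination:** An operation that runs alone returns.
2. **Truthfulness:** A probe returns true only if the links invoked so far connect $u$ and $v$.
3. **Non-triviality:** A probe does not return false if the links that returned before its invocation connect $u$ and $v$, and no event of a link occurs while it runs.

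**Theorem 3.2** (Connectivity wake-up theorem). *For every $d$ there are constants $\kappa>0$ and $k_0$ such that the following holds. Let $k\ge k_0$, and let $N$ be a positive multiple of $\binom k2$. Every deterministic algorithm for connectivity wake-up on $k$ vertices and $2N$ processes, using read, write and $d$-CAS, has an execution with at most $N$ links, at most $N$ probes, and work at least $\kappa N\log k$.*

The rest of this section proves the theorem. Assign links to $N$ of the processes, with exactly $N/\binom k2$ links on each pair of distinct vertices. The other $N$ processes are kept for probes.

Let $E$ be a trace of some of these links, and let $Z$ be a set of vertices. Call $(E,Z)$ **admissible** if

- no link invoked in $E$ has exactly one endpoint in $Z$, and
- every assigned link with no endpoint in $Z$ is invoked in $E$.

For an event $e$, let $V(e)$ be the set of endpoints outside $Z$ of the links in the cone of $e$. The **overlap** of $(E,Z)$ is

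$$\Psi(E,Z)=\#\{(e,f): e,f\text{ are events of }E,\ V(e)\cap V(f)\ne\emptyset\}.$$

The pairs are ordered, and $e=f$ is allowed.

### 3.1 Adding work while the overlap stays small

**Lemma 3.3.** *There is a constant $K=K(d)\ge1$ with the following property. Let $(E,Z)$ be admissible, with width at most $w$, overlap $\Psi$, and at least $N/2$ active processes. Then there is an admissible $(E',Z')$ of width at most $Dw$ such that*

$$\mathrm{work}(E')\ge \mathrm{work}(E)+\frac{\gamma N}{16},\qquad |Z'|\le|Z|+Dw\sqrt k,\qquad \Psi(E',Z')\le K\Big(\Psi+\frac{N^2}{\sqrt k}\Big).$$

*Proof.* Let $C=32d/\gamma$, which is an integer. We construct $E'$ in three stages.

**Stage 1: undo the versions on which too few events depend.** We select some events of $E$ as *witnesses*, each at most $C$ times. An event is *full* once it has been selected $C$ times. A version is *exhausted* once every event that depends on it, including itself, is full.

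Consider in turn each pair $(A,c)$, where $A$ is active and its next step accesses $c$. If $c$ has a version that is not yet exhausted, take the latest such version. Select, as the witness of $(A,c)$, an event that depends on this version and is not full.

After all pairs have been considered, delete every event that depends on an exhausted version. Call the resulting trace $E_1$. No invocation is deleted. Every deleted event is full and there were at most $dN$ selections, so

$$\text{at most } dN/C=\gamma N/32 \text{ events are deleted.}\tag{1}$$

Let $S$ be the set of processes that were active in $E$ and lost no event. Then $|S|\ge N/4$, and by Replay their next steps are unchanged.

Let $A\in S$ access $c$, and suppose that $c$ has a last version $f$ in $E_1$. Since $f$ was not deleted, it was not exhausted when $(A,c)$ was considered. So $(A,c)$ has a witness, which depends on $f$ or on a later version of $c$. By Order, the witness depends on $f$. This is a statement about $E$, and it holds even if the witness has been deleted.

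For $A\in S$, let $V(A)$ be the set of endpoints outside $Z$ of the links in the outlook of $A$ in $E_1$. We have shown that $V(A)$ is covered by the sets $V(e)$, where $e$ ranges over the last event of $A$ and the witnesses selected for $A$.

Call the events of $E_1$ and the members of $S$ **items**. Write $i\sim j$ if $V(i)\cap V(j)\neq\emptyset$, and let $\deg(i)$ be the number of items $j$ with $i\sim j$. An event of $E$ helps to cover at most $C+2$ items: once as itself, once as a last event, and $C$ times as a witness. Hence

$$\Psi_1:=\sum_i\deg(i)\le(C+2)^2\,\Psi.\tag{2}$$

**Stage 2: run a round.** Apply Lemma 2.2 to $E_1$ and $S$. This gives a random trace $E_2$, of width at most $Dw$, with $X$ new steps, where

$$X\le N,\qquad \mathbb E X\ge\gamma N/4.\tag{3}$$

Call a candidate $B$ of a group $G$ **loud** if

$$|G|\ge C\deg(B)+N/\sqrt k,$$

and **quiet** otherwise. This does not depend on the nominations. For an item $i$, put $\lambda(i)=|G|$ if $i$ is a quiet candidate nominated by its group $G$, and $\lambda(i)=0$ otherwise.

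A candidate of $G$ is nominated with probability at most $2d\varepsilon/|G|\le1/|G|$. Nominations are mutually exclusive within a group and independent across groups. Therefore

$$\mathbb E\lambda(i)\le1,\qquad \mathbb E[\lambda(i)\lambda(j)]\le1\ \ (i\ne j),\qquad \mathbb E[\lambda(i)^2]\le C\deg(i)+N/\sqrt k.\tag{4}$$

**Stage 3: cut out what the loud nominees know.** Let $Z'$ be the union of $Z$ and the sets $V(B)$ of all loud nominees $B$. There are at most $\sqrt k$ loud nominees, because their groups are disjoint and have size at least $N/\sqrt k$. Each has $|V(B)|\le2(d+1)w=Dw$. This gives the bound on $|Z'|$.

Delete from $E_2$ every link with exactly one endpoint in $Z'$, together with all events that depend on it. Call the result $E'$, and let $Y$ be the number of events deleted in this stage. The pair $(E',Z')$ is admissible and has width at most $Dw$. Write $\Psi'=\Psi(E',Z')$.

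**Choosing the outcome.** Give each event of $E_2$ one or two items as *labels*. An event of $E_1$ is its own label. The new step of $A\in G$ has the label $A$, and also the nominee of $G$ if that nominee is quiet. An item $i$ labels at most $1+\lambda(i)$ events.

Every link in the outlook of a loud nominee has both endpoints in $Z'$. So Lemma 2.2 gives:

> $(*)$ If a link in the cone of an event of $E_2$ has an endpoint outside $Z'$, then it lies in the cone or outlook of a label of that event.

Thus two events that contribute to $\Psi'$ have labels $i\sim j$. Only the at most $N$ candidates can have $\lambda(i)\ne0$, so (4) gives

$$\mathbb E\Psi'\le\sum_{i\sim j}\mathbb E\big[(1+\lambda(i))(1+\lambda(j))\big]\le(4+C)\Psi_1+\frac{N^2}{\sqrt k}=:M.\tag{5}$$

Next, an event deleted in Stage 3 has in its cone a link with exactly one endpoint $z$ in $Z'$. Since $(E,Z)$ is admissible, $z\notin Z$. So $z\in V(B)$ for some loud nominee $B$. By $(*)$, also $z\in V(i)$ for a label $i$ of the event. Hence

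$$Y\le\sum_{B\text{ loud nominee}}\ \sum_{i\sim B}(1+\lambda(i)).$$

Condition on the nomination of a loud candidate $B\in G$. Then $\lambda$ vanishes on $G$, and its distribution on the other items is unchanged. So the inner sum has conditional expectation at most $2\deg(B)\le2|G|/C$. Each group has at most one nominee, and therefore

$$\mathbb EY\le 2N/C\le\gamma N/16.\tag{6}$$

By (3), (5) and (6), some outcome satisfies

$$X-Y-\frac{\gamma N}{16}\cdot\frac{\Psi'}{M}\ \ge\ \frac{\gamma N}{8}.$$

Fix this outcome. Then $X-Y\ge\gamma N/8$, so by (1) the work has grown by at least $\gamma N/16$. Since $X\le N$, we also have $\Psi'\le16M/\gamma$. By (2), the lemma holds with $K=16(C+4)(C+2)^2/\gamma$. ∎

### 3.2 Extracting a long path

**Lemma 3.4.** *Let $(E,Z)$ be admissible with overlap $\Psi$, and suppose that at least $N/4$ links with no endpoint in $Z$ have returned. Let $\ell\ge3$ be an integer with $(512\,\ell)^2\,\Psi<N^2$. Then there are a closed set $F\subseteq E$ and vertices $u,v$ such that:*

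1. *the links that have returned in $F$ connect $u$ and $v$;*
2. *every path from $u$ to $v$ made of links invoked in $F$ has at least $\ell-2$ edges.*

*Proof.* Consider the multigraph of returned links with no endpoint in $Z$. Repeatedly remove a vertex of degree less than $N/(8k)$. Fewer than $N/8$ links are lost, so a nonempty multigraph $H$ of minimum degree at least $N/(8k)$ remains. Any two vertices are joined by at most $N/\binom k2\le4N/k^2$ links.

Take a random walk $x_{-1},x_0,\dots,x_\ell$ in $H$ from an arbitrary vertex $x_{-1}$. For $i\ge0$, the walk goes from $x_{i-1}$ to $x_i$ along a uniformly random incident link $g_i$.

Let $i\ge1$, and condition on the walk up to $x_{i-2}$. Then $x_{i-1}$ equals any given vertex with probability at most $(4N/k^2)(8k/N)=32/k$. So $g_i$ equals any given link with probability at most

$$2\cdot\frac{32}{k}\cdot\frac{8k}{N}=\frac{512}{N}.$$

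Consequently, for $i\ge1$ and $j\ge i+2$, the pair $(g_i,g_j)$ equals any given pair with probability at most $(512/N)^2$.

Let $f_i$ be the last event of $g_i$, and put $V_i=V(f_i)$. For such $i$ and $j$, the sets $V_i$ and $V_j$ meet with probability at most $(512/N)^2\Psi$. By a union bound, some walk satisfies

$$V_i\cap V_j=\emptyset\quad\text{for all }1\le i,j\le\ell\text{ with }|i-j|\ge2.\tag{7}$$

Fix this walk. Let $F$ be the union of the cones of $f_1,\dots,f_\ell$, and let $u=x_0$ and $v=x_\ell$. By Replay, $g_1,\dots,g_\ell$ have returned in $F$. This proves the first claim.

We have $u\in V_1$ and $v\in V_\ell$, so $u\ne v$. Consider a path from $u$ to $v$ made of $h$ links invoked in $F$. It avoids $Z$, because $u\notin Z$ and no link has exactly one endpoint in $Z$. Its $s$-th link lies in the cone of some $f_{i_s}$, so both endpoints of that link are in $V_{i_s}$. By (7),

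$$i_1\le2,\qquad i_h\ge\ell-1,\qquad |i_{s+1}-i_s|\le1.$$

Hence $h\ge\ell-2$. ∎

### 3.3 Proof of Theorem 3.2

Let

$$T=\Big\lfloor\frac{\log k}{20\log(2KD)}\Big\rfloor,$$

so that $D^T$ and $(2K)^T$ are both at most $k^{1/20}$. We take $k_0$ large enough for the estimates below. In particular, $T=\Omega(\log k)$.

Let $E^{(0)}$ consist of the invocations of the $N$ assigned links, and let $Z^{(0)}=\emptyset$. This pair is admissible and has width 1. Each vertex lies on $2N/k$ links, so the overlap is at most $4N^2/k\le N^2/\sqrt k$.

Apply Lemma 3.3 repeatedly, until it has been applied $T$ times or fewer than $N/2$ processes are active. By induction, after $t\le T$ applications the width is at most $D^t$, and

$$\Psi(E^{(t)},Z^{(t)})\le\frac{(2K)^tN^2}{\sqrt k}\le N^2k^{-9/20},\qquad |Z^{(t)}|\le2D^t\sqrt k\le2k^{11/20}.$$

If the lemma is applied $T$ times, then $E^{(T)}$ has work at least $\gamma NT/16$, and we are done.

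Otherwise we stop at a pair $(E,Z)$ with fewer than $N/2$ active processes. At most $|Z|\cdot2N/k\le N/4$ assigned links have an endpoint in $Z$. All the others are invoked in $E$, so at least $N/4$ of them have returned.

Put $\ell=D^{2T}+3\le4k^{1/10}$. Then

$$(512\,\ell)^2\,\Psi(E,Z)\le 2^{22}k^{-1/4}N^2<N^2.$$

So Lemma 3.4 gives a trace $F$, of width at most $D^T$, and vertices $u,v$.

Append to $F$ an invocation of probe$(u,v)$ by each of the $N$ unused processes. While no probe has returned, and at most $T$ times, apply Lemma 2.2 with $S$ the set of these $N$ processes. Each time, choose an outcome with at least $\gamma N$ new steps. The width stays at most $D^{2T}$.

Suppose that some probe returns. By Non-triviality and the first claim of Lemma 3.4, it returns true. By Replay, the cone of its last event is an execution in which it also returns true. This execution has at most $D^{2T}=\ell-3$ links, all of them from $F$. By Truthfulness they connect $u$ and $v$, which contradicts the second claim of Lemma 3.4.

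So no probe returns, all $T$ rounds take place, and the work is at least $\gamma NT$. ∎

## 4 Lower Bounds

We now reduce connectivity wake-up to set union. Besides same-set, we consider the operation find$(a)$, which returns the **leader** of the set containing $a$. The leader is a member of the set, and it changes only when the set is merged with another.

**Theorem 4.1** (Set union lower bound). *Let $2\le p\le n\le m$, and let $d$ be a constant. Consider a deterministic, linearizable, obstruction-free implementation from read, write and $d$-CAS, for $p$ processes and $n$ elements, of any one of the following:*

1. *unite and same-set;*
2. *unite and find, where the leader of a set is its largest element in a fixed total order;*
3. *unite and find with any choice of leaders, where every execution has a linearization in which each unite that merges two sets takes effect at one of its own steps.*

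*Then some execution of $m$ operations has work $\Omega\big(m\log(np/m+1)\big)$.*

*Proof.* Start from any reachable configuration in which no process is active. Take $k+1$ elements that no operation has mentioned. Use $k$ of them as vertices and call the remaining one $\omega$. In case 2, let $\omega$ be the largest of the $k+1$. Implement link$(a,b)$ by unite$(a,b)$, and implement probe$(u,v)$ in the three cases as follows.

1. Return same-set$(u,v)$. Truthfulness and Non-triviality follow from linearizability.
2. Call unite$(v,\omega)$, and then return whether find$(u)=\omega$. All probes have the same $v$, so $\omega$ is united only with $v$. A true answer therefore means that invoked links connect $u$ and $v$. Conversely, if returned links connect them, then the set of $u$ contains $\omega$ when the find starts, and $\omega$ is its leader.
3. Return whether find$(u)$ and find$(v)$ give the same element. If they do, invoked links connect both $u$ and $v$ to that element. Conversely, while no link takes a step, no set or leader changes. So if returned links connect $u$ and $v$, the two finds agree.

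In each case we obtain an algorithm for connectivity wake-up in which a link uses one operation of the object and a probe uses at most two.

Let $r=np/m$, so that $r\le p$. Suppose first that $r$ exceeds a sufficiently large constant. Put $k=\lfloor\sqrt r/2\rfloor$. Then $k\ge k_0$, $k+1\le r$ and $\binom k2\le p/8$. Let $N$ be the largest multiple of $\binom k2$ that is at most $p/3$, so that $N\ge p/5$.

Theorem 3.2 gives an execution with work at least $\kappa N\log k$. Extend it by running each pending link or probe alone until it returns. Call the result a *block*. A block uses at most $3N\le p$ operations of the object, and it ends with no process active.

Run $\lfloor m/p\rfloor\ge m/(2p)$ blocks in succession, each on fresh elements. They use at most $m$ operations and at most $rm/p=n$ elements. Their total work is at least

$$\frac m{2p}\cdot\frac{\kappa p}5\log k=\Omega(m\log(r+1)).$$

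Append arbitrary operations to reach exactly $m$.

If $r$ is bounded by a constant, it suffices to force $\Omega(m)$ work. Let one process repeatedly compare two singletons $a\neq b$, by one same-set or by two finds. Each comparison takes at least one step. Otherwise it would give the same answer had another process completed unite$(a,b)$ just before it, contrary to linearizability. ∎

**Remark.** A randomized implementation that is linearizable and obstruction-free for every outcome of its coins becomes deterministic once the coins are fixed. So Theorem 4.1 holds for it against an adversary that knows the coins in advance. The proof does not extend to an adversary that must choose each step without seeing future tosses, because both lemmas of Section 3 revise the past.

## 5 Upper Bounds

Known algorithms match Theorem 4.1.

### 5.1 With DCAS

**Theorem 5.1** (Jayanti and Tarjan [9]). *Let $2\le p\le n\le m$. There is a deterministic, linearizable, wait-free implementation of unite, find and same-set, using CAS and DCAS, whose total work is $O\big(m(\log(np/m+1)+\alpha(n,m/(np)))\big)$.*

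**Corollary 5.2.** *Let $d\ge2$ be a constant, let $2\le p\le n\le m$, and suppose that $\alpha(n,m/(np))=O(\log(np/m+1))$. Then the optimal worst-case work of deterministic linearizable wait-free unite and same-set, from read, write and $d$-CAS, is $\Theta(m\log(np/m+1))$.*

The condition on $\alpha$ holds, for example, whenever $m\le np/\log n$.

### 5.2 With ordinary CAS

When words may be large, P. Jayanti's $f$-array [6] gives a matching bound from ordinary CAS. We include the short argument. Take a balanced binary tree with one leaf for each process. Each node is a cell holding a set of pairs of elements, initially empty.

---
**Algorithm 1** Set union from an $f$-array.

```
procedure unite(a, b)
    add (a, b) to the set in this process's leaf
    for each proper ancestor x of the leaf, from the bottom up
        repeat twice
            old ← read(x)
            new ← read(x.left) ∪ read(x.right)
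            CAS(x, old, new)

procedure same-set(a, b)
    return whether the pairs in read(root) connect a and b
```
---

**Theorem 5.3** (after [6]). *Algorithm 1 is linearizable, and each operation takes $O(\log p)$ steps.*

*Proof.* The step bound is clear. By induction on the steps, each internal node holds a subset of the union of its children's sets, and all the sets only grow.

Suppose a pair is in a child of $x$ when a process begins its two attempts at $x$. We claim that the pair is in $x$ afterwards. This is clear if either CAS succeeds. If both fail, then $x$ changed during each attempt. A CAS that changed $x$ during the second attempt expected a value that was installed after the first attempt began. Its process therefore read the children after that time, and its new value contains the pair.

So a unite's pair is in the root by the time the unite returns. Linearize the unite at the first moment of its interval at which this holds, and linearize a same-set at its read. ∎

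**Corollary 5.4.** *Fix $\delta>0$, and let $2\le p\le n\le m\le np^{1-\delta}$. With read, write and CAS on words of unbounded size, the optimal worst-case work of deterministic linearizable wait-free unite and same-set is $\Theta(m\log p)$.*

## 6 Conclusion

We defined the connectivity wake-up problem and showed that deterministic algorithms from read, write and constant-arity CAS need logarithmic amortized work to solve it. By a reduction, the term $\log(np/m+1)$ in the cost of concurrent unite and same-set is unavoidable for such algorithms. Process identifiers, helping, large words and multi-word CAS do not remove it.

The proof leaves three questions unanswered.

1. It does not determine the expected work of randomized algorithms against adversaries that cannot foresee coin tosses.
2. It does not cover every implementation that offers only unite and find. If leaders are arbitrary and a find may make another process's unite take effect, then two finds need not decide connectivity.
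3. It does not address the inverse-Ackermann term, which can dominate when $m$ is close to or larger than $np$.

Lemma 3.3 does not use the specification of the operations, so it may yield amortized lower bounds for other objects.
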